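# TEA-Relay: Sharp Limits on Transporting Effects Through Short-Lived Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under rank-$R$ separability, a treatment effect can be transported across time using anchor comparisons run at both the source and target times (Parikh et al., 2026). If each anchor lives for only a fraction $w$ of the gap, the effect must be relayed through a chain of overlapping anchors. We determine the cost of this relay for fixed $R$ and a smooth temporal factor with nonvanishing Wronskian.

Suppose the observed effects are separable, the anchors vary smoothly and satisfy a rank condition, and the analyst allows violations of size $\gamma$. We find the limit of the sharp identified set as $w\to0$ with $\gamma w^{-p}$ bounded. When $\gamma w^{-p}\to0$, its half-width is $(2^{2p-1}p!\,S+o(1))\,\gamma w^{-p}$ for an explicit integral $S$. The exponent is $p=R$ if the anchors launched together span the factor space, and $p=2R-1$ for a single evolving line of treatments. In the first case, adding $R-1$ permanent anchors leaves the exponent unchanged unless their span contains the target.

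For $N$ anchors in well-conditioned cohorts, each tested $2R$ times with Gaussian noise of known size $\sigma$, and a known source history for the target, the minimax error has order
$$\min\bigl\{1,\ \gamma w^{-R}+\sigma w^{-R}N^{-1/2}+\sigma^2w^{-(2R-1)}N^{-1/2}\bigr\}.$$

## 1 Introduction

An experiment measures an effect at one time, and the decision it informs is made at another. Parikh et al. (2026) connect the two through *separability*: every effect is the inner product of a treatment-specific contrast with a shared temporal factor in $\mathbb R^R$. Other comparisons, called anchors, reveal how the factor has moved. This identifies the transported average treatment effect (TATE). The authors contrast separability with smoothness in time, which leaves an identified set that widens linearly in the temporal gap.

Their results require $R$ anchors that are present at both ends of the gap. Yet promotions expire, product variants are replaced, and arms leave platform trials. The natural way to weaken the requirement is to let each generation of anchors hand over to the next. This paper asks how far such a relay can carry an effect.

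We show that identification survives the relay but robustness does not. Over a short window, a nondegenerate $R$-dimensional space of smooth trajectories looks like the polynomials of degree below $R$. An anchor's unknown contrast absorbs those polynomials, so the anchor is informative only through its $R$th derivative. An error of size $\gamma$ on a window of length $w$ can conceal an $R$th derivative of order $\gamma w^{-R}$. The identified set therefore grows like the $R$th power of the gap, measured in lifetimes. It grows faster still when concurrent anchors resemble one another.

**Contributions.** We make three, under the nondegeneracy conditions stated below. First, we find the limit of the sharp identified set, including its leading constant and its nonlinear dependence on $\gamma$ (Theorem 1). Second, for spanning anchors and $R\ge2$, we show that the breakdown value has order $w^R$. Fewer than $R$ permanent anchors generally leave the exponent unchanged, and a close fit to the anchors need not be evidence of separability (Section 3.1). Third, we give matching minimax bounds under sampling noise (Theorem 2). Even with well-conditioned anchors, the exponent rises to $2R-1$ when the archive consists of many small trials.

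## 2 Setup and Assumptions

**Notation.** We keep the causal assumptions of Parikh et al. (2026) and fix the lag between administration and measurement, so time is a scalar. Under separability, a comparison with mean contrast $\theta\in\mathbb R^R$ has average treatment effect (ATE) $\theta^\top\Lambda(t)$ at time $t$. As in their replicated trials strategy, the data are ATEs. Time is scaled so that the last source time is $0$ and the target time is $1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute coordinate.

**Short-lived anchors.** There are $m$ lines of treatments. At each time $s$, every line launches a new comparison, which remains available until $s+w$. The unknown contrasts launched at $s$ are the rows of $\Theta(s)\in\mathbb R^{m\times R}$. The analyst sees
$$K(s,t)=\Theta(s)\Lambda(t)\quad\text{on the band}\quad\mathcal B_w=\{(s,t):0\le t-s\le w,\ -1\le t\le1\}.$$
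Observing the whole band favors the analyst, so our lower bounds also apply to every discrete schedule within it.

**Assumption 1 (Smooth nondegenerate archive).** The functions $\Lambda$ and $\Theta$ are $C^\infty$ on $[-2,1]$. There is $q\in\{1,\dots,R\}$ such that, for every $t$:

1. The Wronskian matrix $W(t)=[\Lambda(t),\Lambda'(t),\dots,\Lambda^{(R-1)}(t)]$ is invertible.
2. The rows of $\Theta(t),\dots,\Theta^{(q-1)}(t)$ span $\mathbb R^R$.
3. The space $\mathcal N(t)=\bigcap_{k\le q-2}\ker\Theta^{(k)}(t)$ has positive dimension, independent of $t$. For $q=1$ we set $\mathcal N(t)=\mathbb R^R$.

If the anchors launched together span $\mathbb R^R$, then $q=1$. A single line with nonvanishing Wronskian has $q=R$. Set
$$p=R+q-1,\qquad A_p=2^{2p-1}p!.$$

**Target estimand.** The target comparison has contrast $\theta_\star\ne0$. Its ATE $\tau(t)=\theta_\star^\top\Lambda(t)$ is observed on $[-1,0]$, and the TATE is $\psi=\tau(1)$.

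Following the contrast-level sensitivity analysis of Parikh et al., we allow each ATE to depart from separability by at most $\gamma$. A *competitor* is a triple $(\tilde\Theta,\tilde\Lambda,\tilde\theta_\star)$ of the same dimensions, with $\tilde\Theta$ and $\tilde\Lambda$ bounded and measurable, such that
$$\|\tilde\Theta(s)\tilde\Lambda(t)-K(s,t)\|_\infty\le\gamma\ \text{ on }\mathcal B_w,\qquad|\tilde\theta_\star^\top\tilde\Lambda(t)-\tau(t)|\le\gamma\ \text{ on }[-1,0].$$
The sharp identified set $\mathcal I(\gamma,w)$ consists of all numbers within $\gamma$ of $\tilde\theta_\star^\top\tilde\Lambda(1)$ for some competitor. Competitors need not be smooth or well conditioned.

The observed ATEs may instead be only within $\gamma_0\le\gamma$ of the separable model. By the triangle inequality, their identified set then lies between $\mathcal I(\gamma-\gamma_0,w)$ and $\mathcal I(\gamma+\gamma_0,w)$.

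## 3 Identification

We describe the identified set through a control system and then read off its width. Proofs are in Appendix B.

Let $b_0(t),\dots,b_{R-1}(t)$ be the basis dual to the columns of $W(t)$, so that $b_j^\top\Lambda^{(k)}=\mathbf 1[j=k]$. Write $b=b_{R-1}$. A measurable function $c$ on $[0,1]$ is an *admissible control* if, almost everywhere,
$$c(t)\in\mathcal C(t):=\{x\in\mathcal N(t):\|\Theta^{(q-1)}(t)x\|_\infty\le1\}.$$
These sets are uniformly bounded by Assumption 1. Solve
$$\dot\vartheta(t)=\varepsilon\,b(t)\,c(t)^\top\vartheta(t),\qquad\vartheta(0)=\theta_\star,\tag{1}$$
and put $\Psi(\varepsilon,c)=\vartheta(1)^\top\Lambda(1)$. The *reachable set* $\mathcal R(\varepsilon)$ collects these values over all admissible controls.

**Theorem 1 (Sharp identified set).** *Under Assumption 1, put $\varepsilon=A_p\,\gamma\,w^{-p}$. For every $\bar\varepsilon<\infty$,*
$$\lim_{w\to0}\ \sup_{0<\varepsilon\le\bar\varepsilon}\ \frac{d_H\bigl(\mathcal I(\gamma,w),\mathcal R(\varepsilon)\bigr)}{\varepsilon}=0,$$
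*where $d_H$ is the Hausdorff distance. The same holds if competitors must be $C^\infty$.*

Letting $\gamma\to0$ shows that exact separability identifies the TATE for all small $w$. The difficulty lies in the sensitivity to $\gamma$.

### 3.1 The Breakdown Frontier of a Relay

Define
$$S=\int_0^1|b(t)^\top\Lambda(1)|\,\max_{x\in\mathcal C(t)}x^\top\theta_\star\,dt.$$
For $\psi>0$, let the breakdown value $\gamma^\star$ be the infimum of those $\gamma$ for which $\mathcal I(\gamma,w)$ contains a nonpositive number.

**Corollary 1 (Frontier).** *Under Assumption 1:*

*(a) If $w\to0$ and $\gamma w^{-p}\to0$, the endpoints of $\mathcal I(\gamma,w)$ are*
$$\psi\pm\bigl(2^{2p-1}p!\,S+o(1)\bigr)\,\gamma w^{-p}.$$

*(b) $S>0$ unless $\theta_\star\perp\mathcal N(t)$ for all $t\in[0,1]$. In particular, $S>0$ if $q=1$ or $mq=R$.*

*(c) If $q=1$, $R\ge2$ and $\psi>0$, then $\gamma^\star\asymp w^R$ as $w\to0$.*

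These statements hold at every archive that satisfies their hypotheses, including those whose anchor matrices have condition number one.

An organization might respond by keeping a few comparisons running permanently. The next result shows how many it needs.

**Proposition 1 (Permanent anchors).** *Let Assumption 1 hold with $q=1$. Suppose competitors must also match, within $\gamma$ on $[-1,1]$, finitely many anchors whose contrasts span a subspace $P$. Then Theorem 1 and Corollary 1(a) hold with $\mathcal C(t)$ replaced by $\mathcal C(t)\cap P^\perp$. The resulting $S$ is positive exactly when $\theta_\star\notin P$.*

For a target in general position, $R-1$ permanent anchors therefore improve only the constant.

One might also hope to calibrate $\gamma$ from how closely a rank-$R$ model fits the anchors. When $mq=R$, a close fit is automatic.

**Proposition 2 (Smooth archives look separable).** *Let $mq=R$. Let $K:[-2,1]^2\to\mathbb R^m$ be any smooth function, separable or not, whose $R\times R$ matrix $[\partial_s^k\partial_t^jK]_{k<q,\,j<R}$ is invertible along the diagonal. Then some $(\Theta,\Lambda)$ satisfying Assumption 1 has*
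$$\sup_{\mathcal B_w}\|K(s,t)-\Theta(s)\Lambda(t)\|_\infty=O(w^{p+1}).$$

The residual is smaller by a factor of $w$ than the critical scale $w^p$. Taken as $\gamma$, it would suggest that transport is safe whether or not separability holds.

### 3.2 Relationship to Prior Work

The bias bound of Parikh et al. (2026, Proposition 1) is a first-order upper bound for anchors that span the gap. Theorem 1 does not contradict it. It shows what is lost when that requirement is dropped, with matching inner and outer bounds.

Recovery of low-rank matrices from overlapping blocks has been studied with the overlap pattern or its conditioning held fixed. We know of no earlier lower bound, or sharp constant, as the band narrows. Appendix A gives details.

## 4 Estimation

**A bound for every allocation.** The alternatives that prove Theorem 1 are exactly separable, so they limit estimation even when $\gamma=0$.

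**Corollary 2 (Any schedule).** *Let Assumption 1 hold with $S>0$, and let $w$ be small. Suppose the analyst knows $\tau$ on $[-1,0]$ and takes $n$ observations. Each is a coordinate of $K$ at an adaptively chosen point of $\mathcal B_w$, plus independent $N(0,1)$ noise. Then every estimator has root mean squared error at least $c_0\min\{1,w^{-p}n^{-1/2}\}$, either at this model or at a smooth separable alternative. The constant $c_0>0$ depends only on the model.*

**A discrete relay.** We now drop all smoothness of the contrasts. For $j=0,\dots,J$, define blocks of $R$ times,
$$B_j=\Bigl\{\frac{j-1}{J}+\frac{i}{RJ}:i=1,\dots,R\Bigr\}.$$
Cohort $j\in\{1,\dots,J\}$ has $m\ge R$ anchors, each tested at the times in $B_{j-1}\cup B_j$. There are $N=mJ$ anchors, with lifetime $w=2/J$. The trial of anchor $i$ at time $t$ reports
$$\theta_i^\top\Lambda(t)+\Gamma_{it}+\sigma Z_{it}.$$
The $Z_{it}$ are independent standard normals, $\sigma>0$ is known, and the $\Gamma_{it}$ are nonrandom with $|\Gamma_{it}|\le\gamma$. The target's ATEs may also depart from separability by $\gamma$. They are known on $[-1,0]$, and $\psi$ is the one at time $1$.

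Let $\mathcal M$ be the class of models in which:

- $\|\Lambda^{(k)}\|\le L$ for $k\le R$, and $\|W^{-1}\|\le L$, on $[-1,1]$;
- $\|\theta_\star\|\le1$;
- each cohort's Gram matrix $\Sigma_j=m^{-1}\sum_i\theta_i\theta_i^\top$ has eigenvalues in $[1/4,4]$.

We fix $L$ large enough that $(1,t,\dots,t^{R-1})^\top$ satisfies the first condition with $L/2$.

**Relay estimator.** Let $X_i$ and $Y_i$ stack the reports of anchor $i$ in cohort $j$ on $B_{j-1}$ and $B_j$, respectively. Put
$$\hat T_j=\Bigl(\frac1m\sum_iY_iX_i^\top\Bigr)\Bigl(\frac1m\sum_iX_iX_i^\top-\sigma^2I\Bigr)^{+},$$
where $+$ denotes the pseudoinverse. Apply $\hat T_J\cdots\hat T_1$ to the target's ATEs on $B_0$. Let $\hat\psi$ be the last coordinate of the result, clipped to $[-L,L]$. For $m=R$ and $\sigma=0$, each link is the plug-in formula of Parikh et al.

**Theorem 2 (Minimax rate).** *For all $J\ge J_0(R,L)$, $m\ge R$, $\sigma>0$ and $0\le\gamma\le1$,*
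$$\inf_{\check\psi}\sup_{\mathcal M}\bigl\{\mathbb E(\check\psi-\psi)^2\bigr\}^{1/2}\ \asymp\ \min\Bigl\{1,\ \gamma J^R+\frac{\sigma J^R}{\sqrt N}+\frac{\sigma^2J^{2R-1}}{\sqrt N}\Bigr\}.$$
*The constants depend only on $R$ and $L$. The relay estimator attains the rate without knowing $\gamma$.*

The last term is quadratic in $\sigma$, so efficiency theory for a fixed set of growing trials does not see it. It dominates the second term once $\sigma>J^{-(R-1)}$. With trials of fixed size and exact separability, uniformly consistent estimation is possible exactly when $N/J^{4R-2}\to\infty$.

## 5 Worked Examples

The function $t\mapsto b(r)^\top\Lambda(t)$ is the trajectory whose derivatives at $r$, of orders $0$ to $R-1$, are $(0,\dots,0,1)$. For polynomial trends it is $(t-r)^{R-1}/(R-1)!$. For annual seasonality it is $(1-\cos2\pi(t-r))/(4\pi^2)$. Integrating gives the leading terms in Corollary 1(a).

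| $\Lambda(t)^\top$ | Anchors and target | $p$ | Leading half-width |
|---|---|---|---|
| $(1,t,\dots,t^{R-1})$ | $\Theta=I$, $\theta_\star=e_1$ | $R$ | $\frac\gamma2(4/w)^R$ |
| $(1,t,\dots,t^{R-1})$ | $\Theta(s)=(1,s,\dots,s^{R-1})$, $\theta_\star=e_1$ | $2R-1$ | $\frac\gamma2(4/w)^{2R-1}$ |
| $(1,\cos2\pi t,\sin2\pi t)$ | $\Theta=I$, $\theta_\star=e_1$ | $3$ | $\frac{48}{\pi^2}\gamma w^{-3}$ |

The last row transports an effect by one year. With three permanent anchors, differentiating the plug-in formula gives a first-order half-width of at most $4\gamma$. With anchors that last one month, the leading term evaluates to about $8400\gamma$. This figure comes from the asymptotic formula and is not a simulation result.

For $R=1$ and $\psi>0$, equation (1) can be solved exactly. It gives $\mathcal R(\varepsilon)=[\psi e^{-\varepsilon I_0},\psi e^{\varepsilon I_0}]$, where $I_0=\int_0^1\|K(t,t)\|_\infty^{-1}dt$. At this scale a rank-one relay preserves the sign of the effect. Corollary 1(c) shows that a second factor removes this protection.

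## 6 Discussion and Conclusion

Overlapping anchors can replace permanent ones for identification. With a smooth temporal factor, however, they amplify violations and noise by a power of the gap that rises with the rank. For spanning anchors, doubling the lifetime divides the leading half-width by $2^R$, while doubling their number improves the sampling terms only by $\sqrt2$.

**Scope and limitations.** The rank is fixed and known, and constants are not uniform as the Wronskian degenerates. Rough temporal factors can be easier: the upper bound in Appendix C uses smoothness only to control the conditioning of each block. The data are ATEs, and further structure, such as a stationary distribution of launched treatments, could add information. Theorem 1 gives no rate for its remainder. Theorem 2 is sharp up to constants and assumes Gaussian reports with known variance.

## Appendix A: Related Work

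**Factor models for counterfactuals.** The closest causal work is Lei and Ross (2023), who identify counterfactual means by linking cohorts with overlapping outcomes. Their number of outcomes is fixed. Agarwal et al. (2026) use a well-conditioned anchor block, and Bordino et al. (2026) obtain matching bounds under staggered adoption. Zhu (2019) proves lower bounds for one missing entry under weak factors. In our setting the factors can be strong overall and weak only within each lifetime.

**Completion from a band.** Bishop and Yu (2014) stitch overlapping blocks of a positive semidefinite matrix and bound the resulting error. Descary and Panaretos (2019) and Delaigle et al. (2021) give conditions under which a band determines a covariance function. Identification by chaining is thus known, and our contribution is its sharp cost. We do not impose symmetry or positivity.

**Techniques.** Lemma 1 is classical, and Whitney's inequality for local polynomial approximation is a linear antecedent of the exponent $R$ (DeVore and Lorentz, 1993). Describing a space of curves by its differential equation is the idea behind principal differential analysis (Ramsay, 1996). Each link of our estimator is a standard measurement-error correction (Fuller, 1987). The $\sigma^2$ term is an incidental-parameter effect (Neyman and Scott, 1948). We bound it from below with Gaussian loadings, as in singular subspace estimation (Cai and Zhang, 2018).

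## Appendix B: Proofs for Identification Results

Throughout, $\gamma=\varepsilon w^p/A_p$ with $\varepsilon\le\bar\varepsilon$, and $w$ is small. Constants in $O(\cdot)$ may depend on the true model, on $\bar\varepsilon$, and on a fixed control or smoothing parameter. They never depend on $w$, $\varepsilon$ or the competitor. Taylor's theorem gives
$$b_j(r)^\top\Lambda(t)=\frac{(t-r)^j}{j!}+O(|t-r|^R).\tag{2}$$

### B.1 Two Standard Lemmas

**Lemma 1 (Chebyshev).** *(a) Some polynomial $\pi(x)=\sum_{k\le p}a_kx^k/k!$ with $a_p=1$ has $\max_{[0,1]}|\pi|=1/A_p$.*

*(b) Every interval of length $\ell$ carries a probability density $B$ such that $|\int Bf^{(p)}|\le A_p\ell^{-p}\max|f|$ for all $f\in C^p$.*

*Proof.* The degree-$p$ Chebyshev polynomial of an interval of length $\ell$ has maximum modulus one and leading coefficient $2^{2p-1}\ell^{-p}$. This gives (a).

For (b), take the divided difference at its $p+1$ extreme points. The weights alternate in sign, as do the values of the polynomial, so the absolute weights sum to the leading coefficient. The divided difference of $f$ equals $\int Bf^{(p)}/p!$, where $B$ is the B-spline with these knots and unit integral. ∎

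**Lemma 2 (Stability).** *Let $\dot x=\varepsilon Q_1x$ and $\dot y=\varepsilon Q_2y$ on $[0,1]$, with $Q_1$, $Q_2$ and $y(0)$ bounded by $M$. Then*
$$\|x(1)-y(1)\|\le C(M,\bar\varepsilon)\Bigl(\|x(0)-y(0)\|+\varepsilon\sup_t\Bigl\|\int_0^t(Q_1-Q_2)\Bigr\|\Bigr).$$

*Proof.* Write $x(t)-y(t)=x(0)-y(0)+\varepsilon\int_0^tQ_1(x-y)+\varepsilon\int_0^t(Q_1-Q_2)y$. Integrate the last term by parts and apply Grönwall's inequality. ∎

The supremum tends to zero whenever $Q_1-Q_2$ is bounded and tends weak-* to zero, because the primitives are uniformly Lipschitz.

### B.2 Constructing Competitors

**Lemma 3.** *Let $c$ be a smooth admissible control with compact support in $(0,1)$. There are smooth $\tilde\Theta,\tilde\Lambda$, with $\tilde\Lambda=\Lambda$ for $t\le0$, such that*
$$\sup_{\mathcal B_w}\|\tilde\Theta\tilde\Lambda-K\|_\infty\le\gamma(1+O(w)),\qquad\theta_\star^\top\tilde\Lambda(1)=\Psi(\varepsilon,c)+O(\varepsilon w).$$

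*Proof.* Extend $c$ by zero and put $v=(-1)^{q-1}\Theta^{(q-1)}c$, so that $\|v\|_\infty\le1$. With the coefficients of Lemma 1(a), define
$$\beta=\sum_{j=0}^{R-1}a_{q+j}w^{R-1-j}b_j,\qquad E=\varepsilon v\sum_{k=0}^{q-1}a_kw^{p-k}b_k^\top.$$
Let $\dot F=\varepsilon\beta c^\top F$ with $F=I$ for $t\le0$, and set
$$\tilde\Lambda=F^\top\Lambda,\qquad\tilde\Theta=(\Theta+E)F^{-\top}.$$
Since $\beta=b+O(w)$, Lemma 2 gives the second claim.

For the first claim, fix $s\le r\le t\le s+w$. Put $G(r)=F(s)^{-\top}F(r)^\top$, so that $G(s)=I$ and $\dot G=\varepsilon Gc\beta^\top$. Because $c(r)\in\mathcal N(r)$, expanding $\Theta$ around $r$ gives
$$\Theta(s)c(r)=\frac{(r-s)^{q-1}}{(q-1)!}v(s)+O(w^q).$$
Grönwall's inequality then gives $\Theta(s)(G(r)-I)=O(\varepsilon w^q)$. Hence the same expansion holds for $\Theta(s)G(r)c(r)$. By (2),
$$\beta(r)^\top\Lambda(t)=\sum_{j=0}^{R-1}a_{q+j}w^{R-1-j}\frac{(t-r)^j}{j!}+O(w^R).$$
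Multiply these expansions and integrate over $r\in[s,t]$. The beta integral yields
$$\Theta(s)(G(t)-I)\Lambda(t)=\varepsilon v(s)\sum_{k=q}^pa_kw^{p-k}\frac{(t-s)^k}{k!}+O(\varepsilon w^{p+1}).$$

Next, $E=O(\varepsilon w^R)$, and $(G(t)-I)\Lambda(t)=O(w^R)$ because $\beta(r)^\top\Lambda(t)=O(w^{R-1})$. Using (2) again,
$$E(s)G(t)\Lambda(t)=\varepsilon v(s)\sum_{k=0}^{q-1}a_kw^{p-k}\frac{(t-s)^k}{k!}+O(\varepsilon w^{2R}).$$
Since $2R\ge p+1$, the last two displays add to
$$\tilde\Theta(s)\tilde\Lambda(t)-K(s,t)=\varepsilon w^p\,\pi\Bigl(\frac{t-s}w\Bigr)v(s)+O(\varepsilon w^{p+1}).$$
Lemma 1(a) completes the proof. ∎

### B.3 Every Competitor Follows the Control System

**Lemma 4.** *Fix $\eta\in(0,1/4)$. For small $w$, every competitor determines smooth functions $e=O(\varepsilon)$, $g=O(\varepsilon w)$ and $\vartheta$ on $[0,1]$ such that:*

1. *$\dot\vartheta=(b+O(w))\,e^\top\vartheta$ and $\vartheta(0)=\theta_\star+O(\varepsilon w)$.*
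2. *$\tilde\theta_\star^\top\tilde\Lambda(1)=\vartheta(1)^\top\Lambda(1)+O(\varepsilon w)$.*
3. *$\Theta^{(k)}e=O(\varepsilon w)$ for $k\le q-2$.*
4. *$\|\Theta^{(q-1)}e-\dot g\|_\infty\le(1-2\eta)^{-p}\varepsilon+O(\varepsilon w)$.*

*Proof.* *Step 1: Smoothing.* Fix a smooth probability density $\rho$ supported in $[0,1]$. Write $f_\rho(t)=\int\rho(x)f(t-\eta wx)\,dx$, and set
$$D(s,t)=\tilde\Theta_\rho(s)\tilde\Lambda_\rho(t)-\Theta_\rho(s)\Lambda_\rho(t).$$
This is $\tilde\Theta\tilde\Lambda-K$ smoothed in both arguments. We work on the region $0\le t\le1$, $\eta w\le t-s\le(1-\eta)w$, where the smoothing uses only points of $\mathcal B_w$. There,
$$\|D\|_\infty\le\gamma,\qquad\partial_s^k\partial_t^jD=O(\varepsilon w^{p-j-k}).\tag{3}$$
Each derivative of $\Lambda_\rho$ and $\Theta_\rho$ is within $O(w)$ of its unsmoothed version. In particular, the Wronskian matrix of $\Lambda_\rho$ has a bounded inverse. Its last dual vector, denoted $\bar b$, equals $b+O(w)$.

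*Step 2: A moving change of basis.* Define the matrix $F(t)$ by
$$\tilde\Lambda_\rho^{(j)}(t)=F(t)^\top\Lambda_\rho^{(j)}(t),\qquad0\le j\le R-1,\tag{4}$$
and put $H(s,t)=\tilde\Theta_\rho(s)F(t)^\top$. Then
$$\partial_t^jD=(H-\Theta_\rho(s))\Lambda_\rho^{(j)}(t),\qquad j\le R-1.\tag{5}$$
Differentiating in $s$ and using (3) gives
$$\partial_s^kH=\Theta_\rho^{(k)}(s)+O(\varepsilon w),\qquad k\le q-1.\tag{6}$$
By Assumption 1, the stack of these $q$ matrices has a bounded left inverse. Each of them has $F(t)^\top$ as a right factor, so $F(t)$ is invertible.

Differentiating (4) gives $\dot F^\top\Lambda_\rho^{(j)}=0$ for $j\le R-2$. Therefore
$$\dot F=\bar b\,e^\top F,\qquad\text{where }e:=F^{-\top}\dot F^\top\Lambda_\rho^{(R-1)}.$$
We set $\vartheta=F\tilde\theta_\star$.

*Step 3: Constraints on $e$.* Differentiating (5) at $j=R-1$ gives $\partial_t^RD=(H-\Theta_\rho)\Lambda_\rho^{(R)}+He$. By (6),
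$$(\partial_s^kH)\,e=\partial_s^k\partial_t^RD+O(\varepsilon w),\qquad k\le q-1.$$
The right side is $O(\varepsilon)$ by (3), so the left inverse gives $e=O(\varepsilon)$. Since $\partial_s^kH=\Theta^{(k)}(t)+O(w)$, we obtain
$$\Theta^{(k)}(t)e(t)=\partial_s^k\partial_t^RD(s,t)+O(\varepsilon w).\tag{7}$$
For $k\le q-2$, this and (3) prove claim 3.

For $k=q-1$, put $d(t,x)=D(t-x,t)$. In these coordinates $\partial_s$ becomes $-\partial_x$, and $\partial_t$ becomes $\partial_t+\partial_x$. Hence
$$\partial_s^{q-1}\partial_t^RD=(-1)^{q-1}\partial_x^pd+\partial_tg_0,$$
where $g_0$ is a fixed linear combination of derivatives of $d$ of order $p-1$. By (3), $g_0=O(\varepsilon w)$.

The left side of (7) does not depend on $x$. Average (7) over $x\in[\eta w,(1-\eta)w]$ against the density $B$ of Lemma 1(b), and set $g(t)=\int B(x)g_0(t,x)\,dx$. Each coordinate of $\int B\,\partial_x^pd\,dx$ has modulus at most $A_p((1-2\eta)w)^{-p}\gamma=(1-2\eta)^{-p}\varepsilon$. This proves claim 4.

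*Step 4: The endpoints.* By (4), for $j\le R-1$, the number $(\vartheta(0)-\theta_\star)^\top\Lambda_\rho^{(j)}(0)$ is the $j$th derivative at $0$ of the smoothed target error. It is therefore $O(\gamma w^{-j})=O(\varepsilon w)$. This proves claim 1, which also shows that $\vartheta$ is bounded.

At $t=1$, smooth in $s$ alone and take $s=1-w/2$. With $\lambda=F(1)^{-\top}\tilde\Lambda(1)$ and $k\le q-1$,
$$(\partial_s^kH)\lambda=\tilde\Theta_\rho^{(k)}(s)\tilde\Lambda(1)=\Theta_\rho^{(k)}(s)\Lambda(1)+O(\gamma w^{-k}).$$
By (6) and the left inverse, $\lambda=\Lambda(1)+O(\varepsilon w)$. Claim 2 follows from $\tilde\theta_\star^\top\tilde\Lambda(1)=\vartheta(1)^\top\lambda$. ∎

### B.4 Proof of Theorem 1

Take any sequences $w_n\to0$ and $\varepsilon_n\in(0,\bar\varepsilon]$, and fix $\eta\in(0,1/4)$. Choose points in either of the two sets. It suffices to show that, along a subsequence, their distance from the other set is at most $(C\eta+o(1))\varepsilon_n$, with $C$ independent of $\eta$.

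*Outer bound.* Take points of the identified sets and apply Lemma 4 to their competitors. Along a subsequence, $e_n/\varepsilon_n$ converges weak-* in $L^\infty$ to some $c$. Also, $\dot g_n/\varepsilon_n\to0$ as distributions. By claims 3 and 4, the control $c'=(1-2\eta)^pc$ is admissible.

Claims 1 and 2 and Lemma 2 show that the competitor's value is $\Psi(\varepsilon_n,c)+o(\varepsilon_n)$. Since $c$ is bounded independently of $\eta$, Lemma 2 also gives $|\Psi(\varepsilon_n,c)-\Psi(\varepsilon_n,c')|\le C\eta\varepsilon_n$. The allowance at the target time is $\gamma_n=o(\varepsilon_n)$.

*Inner bound.* Take admissible controls $c_n$. The constraints are weak-* closed, so a subsequence converges to an admissible $c$.

There is a smooth admissible $c'$, compactly supported in $(0,1)$, with $\|c-c'\|_{L^1}\le\eta$. To obtain it, truncate $c$ near the endpoints, mollify at a small scale $\zeta$, project onto $\mathcal N(t)$, and divide by $1+C\zeta$. This works because the projector onto $\mathcal N(t)$ is smooth, its rank being constant.

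Apply Lemma 3 to $c'$, with $(1-\eta)\varepsilon_n$ in place of $\varepsilon$. For large $n$ the result is a smooth competitor at level $\gamma_n$. By Lemma 2, its value is within $(C\eta+o(1))\varepsilon_n$ of $\Psi(\varepsilon_n,c_n)$. ∎

### B.5 Proofs of the Consequences

*Proof of Corollary 1.* (a) Uniformly over admissible controls,
$$\Psi(\varepsilon,c)=\psi+\varepsilon\int_0^1b(t)^\top\Lambda(1)\,c(t)^\top\theta_\star\,dt+O(\varepsilon^2).\tag{8}$$
The sets $\mathcal C(t)$ are convex and symmetric, so the integral ranges over $[-S,S]$. Now apply Theorem 1.

(b) Let $mq=R$ and $q\ge2$. Suppose a fixed vector $x$ is orthogonal to $\mathcal N(t)$ throughout an interval. Then $x=\sum_{k\le q-2}\Theta^{(k)}(t)^\top\alpha_k(t)$ there, with smooth coefficients. Differentiate, and use the independence of the $R$ rows of $\Theta,\dots,\Theta^{(q-1)}$. This gives $\alpha_{q-2}=0$ and $\alpha_{k-1}=-\dot\alpha_k$, so $x=0$. For $q=1$ the same conclusion is immediate.

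The same argument applies with $\Lambda^\top$ in place of $\Theta$. It shows that
$$\text{for every }x\ne0,\quad b(t)^\top x\ne0\text{ on a dense open set.}\tag{9}$$
The second factor in the integrand of $S$ is positive exactly on the open set where $\theta_\star\not\perp\mathcal N(t)$. Combining this with (9) for $x=\Lambda(1)$ proves (b).

(c) For a small fixed $\varepsilon$, we have $\mathcal R(\varepsilon)\subset[\psi/2,\infty)$. Theorem 1 then gives $\gamma^\star\gtrsim w^R$.

For the reverse bound, choose $a>1$ so close to $1$ that $\tau(a^{-1/R})\ne0$. Put
$$y(t)=(1-at^R)\tau(t),\qquad\vartheta(t)=\sum_{j<R}y^{(j)}(t)b_j(t).$$
Then $\vartheta(0)=\theta_\star$. Every zero of $\tau$ has order below $R$, and the one new zero of $y$ is simple. Since $R\ge2$, the vector $\vartheta$ never vanishes on $[0,1]$.

Differentiating $\vartheta^\top\Lambda^{(j)}=y^{(j)}$ for $j\le R-2$ shows that $\dot\vartheta=ub$ for a continuous scalar $u$. Thus $\vartheta$ solves (1) with $c=u\vartheta/(\varepsilon\|\vartheta\|^2)$. Since $q=1$, this control is admissible for a large fixed $\varepsilon$. Its value is $y(1)<0$, so Theorem 1 gives $\gamma^\star\lesssim w^R$. ∎

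*Proof of Proposition 1.* If $c(t)\perp P$, the flow in Lemma 3 fixes every $x\in P$. The permanent anchors are then matched exactly. The smoothing in Section B.4 preserves the condition $c\perp P$, so the inner bound holds.

For the outer bound, let $\tilde x$ be a competitor's contrast for a permanent anchor $x$. The argument of Step 4 in Lemma 4 gives $F(t)\tilde x=x+O(\varepsilon w)$ for every $t\in[0,1]$. Integrating $\dot F\tilde x=\bar be^\top F\tilde x$ gives $\int_0^t\bar b\,e^\top x=O(\varepsilon w)$. Every weak-* limit $c$ therefore satisfies $c^\top x=0$.

Finally, $\mathcal C(t)\cap P^\perp$ is a neighborhood of zero in $P^\perp$. By (9), $S>0$ exactly when $\theta_\star\notin P$. ∎

*Proof of Proposition 2.* By invertibility, there is an operator $\mathcal L=\partial_t^R+\sum_{j<R}\ell_j(t)\partial_t^j$ with smooth coefficients such that $\partial_s^k\mathcal LK=0$ on the diagonal for $k<q$. Hence $\mathcal LK=O(|t-s|^q)$.

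Let the coordinates of $\Lambda$ be a fundamental system for $\mathcal L$, so that $W$ is invertible. Choose $\Theta(s)$ so that $D=K-\Theta\Lambda$ satisfies $\partial_t^jD(s,s)=0$ for $j<R$. Since $\mathcal LD=\mathcal LK$, variation of constants gives $D=O(|t-s|^{R+q})$.

All derivatives of $D$ of order below $R+q$ thus vanish on the diagonal. The invertible matrix in the statement is therefore the stack of $\Theta,\dots,\Theta^{(q-1)}$ times $W$. This verifies the rest of Assumption 1. ∎

## Appendix C: Proofs for Estimation Results

We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Suppose the target takes constant values $\psi_0$ and $\psi_1$ under two priors, and the two laws of the data are within total variation $1/2$. Then the minimax root mean squared error is at least $|\psi_0-\psi_1|/4$. We control total variation through Kullback–Leibler divergence and Pinsker's inequality.

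*Proof of Corollary 2.* Since $S>0$, some smooth, compactly supported admissible control makes the integral in (8) positive. Apply Lemma 3 with $\varepsilon=c_1\min\{1,w^{-p}n^{-1/2}\}$ and $c_1$ small. The two targets differ by order $\varepsilon$. Every observable mean differs by $O(\varepsilon w^p)$, so the chain rule bounds the divergence by $Cn\varepsilon^2w^{2p}\le Cc_1^2$. ∎

### C.1 Theorem 2: Upper Bound

*Step 1: Conditioning of a block.* Let $M_j$ have rows $\Lambda(t)^\top$ for $t\in B_j$, and let $t_1$ be the first of these times. For a unit vector $x$, put $f=x^\top\Lambda$. For $k<R$, the divided difference of $f$ at the first $k+1$ times is $f^{(k)}(t_1)/k!+O(1/J)$. It is also $O(J^k\|M_jx\|)$. Hence
$$1/L\le\|W(t_1)^\top x\|\le CJ^{R-1}\|M_jx\|+C/J.$$
For $J\ge J_0$ this gives $\|M_j^{-1}\|\le C\kappa$, where $\kappa=J^{R-1}$.

Put $\mu=\gamma\kappa$ and $\nu=(\sigma^2\kappa^2+\sigma^4\kappa^4)/m$. The claimed rate has order $\min\{1,J\mu+\sqrt{J\nu}\}$. Because $\hat\psi$ is clipped, we may assume that $J\mu+\sqrt{J\nu}$ is below a small constant.

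*Step 2: One link.* Put $x_i=M_{j-1}^{-1}X_i$ and $y_i=M_j^{-1}Y_i$. Each equals $\theta_i$, plus a nonrandom $O(\mu)$ term, plus Gaussian noise with covariance $O(\sigma^2\kappa^2)$. The noises are independent. Define
$$U_j=\frac1m\sum_iy_ix_i^\top,\qquad V_j=\frac1m\sum_ix_ix_i^\top-\sigma^2M_{j-1}^{-1}M_{j-1}^{-\top}.$$
Both have mean $\Sigma_j+O(\mu)$ and entrywise variance $O(\nu)$.

Let $\Omega_j$ be the event $\|V_j-\Sigma_j\|\le1/8$. By Chebyshev's inequality, it fails with probability $O(\nu)$. On this event, $M_j^{-1}\hat T_jM_{j-1}=U_jV_j^{-1}$. Set $D_j=(U_j-V_j)V_j^{-1}\mathbf 1_{\Omega_j}$. The bound $\|V_j^{-1}\mathbf 1_{\Omega_j}-\Sigma_j^{-1}\|\le C\|V_j-\Sigma_j\|$ always holds, so
$$\|\mathbb ED_j\|\le C(\mu+\nu),\qquad\mathbb E\|D_j\|^2\le C(\mu^2+\nu).$$

*Step 3: The product.* Let $z_0=\theta_\star+O(\mu)$ be $M_0^{-1}$ times the target's ATEs on $B_0$, and let $z_j=(I+D_j)z_{j-1}$. The $D_j$ are independent, so
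$$\mathbb E\|z_j\|^2\le(1+C(\mu+\nu))\,\mathbb E\|z_{j-1}\|^2.$$
These moments are therefore bounded for $j\le J$. Write
$$z_J-z_0=\sum_j(\mathbb ED_j)z_{j-1}+\sum_j(D_j-\mathbb ED_j)z_{j-1}.$$
The second sum is a martingale. The $L^2$ norm of $z_J-\theta_\star$ is thus at most
$$CJ(\mu+\nu)+C\sqrt{J(\mu^2+\nu)}\le C'\bigl(J\mu+\sqrt{J\nu}\bigr).$$

On $\bigcap_j\Omega_j$ the unclipped estimator equals $\Lambda(1)^\top z_J$, and clipping can only bring it closer to $\theta_\star^\top\Lambda(1)$. The complement contributes $O(J\nu)$ to the mean squared error. Finally, $|\psi-\theta_\star^\top\Lambda(1)|\le\gamma$. ∎

### C.2 Theorem 2: Lower Bound

*Step 1: The alternative.* Take the polynomial path $\Lambda$ and any unit vector $\theta_\star$. By (9), some smooth $\varphi$ with compact support in $(0,1)$ satisfies
$$\int_0^1\varphi(t)\,b(t)^\top\Lambda(1)\,b(t)^\top\theta_\star\,dt\ne0.$$
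Let $\dot F=\varepsilon\varphi\,bb^\top F$, with $F=I$ for $t\le0$. The alternative has path $\tilde\Lambda=F^\top\Lambda$ and the same $\theta_\star$. In cohort $j$ it replaces each contrast $\theta_i$ by $F(s)^{-1}\theta_i$, where $s=(j-2)/J$.

Let $\varepsilon$ be below a small constant. Then $\tilde\Lambda$ satisfies the bounds of $\mathcal M$, and Gram eigenvalues in $[1/2,2]$ are moved into $[1/4,4]$. The target's source history is unchanged. Its TATE moves by order $\varepsilon$, by the expansion (8).

The mean of anchor $i$ at time $t$ changes by $\Delta(t)^\top\theta_i$, where
$$\Delta(t)^\top x=\Lambda(t)^\top\bigl(F(t)F(s)^{-1}-I\bigr)x=\varepsilon\int_s^t\varphi(r)\,\Lambda(t)^\top b(r)\,b(r)^\top F(r)F(s)^{-1}x\,dr.$$
Let $h(x)=\max_{s\le r\le s+w}|b(r)^\top x|$. Grönwall's inequality gives $\|F(r)F(s)^{-1}x-x\|\le Cw\,h(x)$. With (2), this yields $|\Delta(t)^\top x|\le C\varepsilon w^Rh(x)$. Moreover, (2) gives $h(\Lambda(t'))=O(w^{R-1})$ for $t'$ in the same lifetime. Hence
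$$\|\Delta(t)\|\le C\varepsilon w^R,\qquad|\Delta(t)^\top\Lambda(t')|\le C\varepsilon w^{2R-1}.\tag{10}$$

*Step 2: The first two terms.* Choose contrasts of norm at most $\sqrt{2R}$ with $\Sigma_j=I$, by splitting each cohort nearly equally among the coordinate axes. By (10), every mean changes by at most $C\varepsilon w^R$.

If $\varepsilon=c_1\min\{1,\gamma J^R\}$ with $c_1$ small, the change can be absorbed into $\Gamma$, and the two laws coincide. If instead $\Gamma=0$ and $\varepsilon=c_1\min\{1,\sigma J^R/\sqrt N\}$, the divergence is at most $CN\varepsilon^2w^{2R}/\sigma^2\le C'c_1^2$. These two choices give the first two terms.

*Step 3: The third term.* If $\sigma J^{R-1}\le1$, the second term dominates the third. If $\sigma J^{R-1}>1$ and $m\le C_0J$, the second term is already at least $C_0^{-1/2}$. We may therefore assume $m>C_0J$, with $C_0$ large.

Set $\Gamma=0$ and draw the $\theta_i$ independently from $N(0,I)$. Since $\mathbb E\|\Sigma_j-I\|_F^2=R(R+1)/m$, all Gram eigenvalues lie in $[1/2,2]$ except with probability $O(J/m)$. For large $C_0$, conditioning on this event changes each law of the data by at most $1/8$ in total variation. The conditioned priors are supported on $\mathcal M$.

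Before conditioning, the anchors are independent, and the $2R$ reports of one anchor are centered Gaussian. Their covariance matrices $\Xi_0,\Xi_1$ under the two models both dominate $\sigma^2I$. By (10),
$$(\Xi_1-\Xi_0)_{tt'}=\Delta(t)^\top\Lambda(t')+\Delta(t')^\top\Lambda(t)+\Delta(t)^\top\Delta(t')=O(\varepsilon w^{2R-1}).$$
The symmetrized divergence for one anchor is
$$\tfrac12\operatorname{tr}\bigl[\Xi_0^{-1}(\Xi_1-\Xi_0)\Xi_1^{-1}(\Xi_1-\Xi_0)\bigr]\le\frac{\|\Xi_1-\Xi_0\|_F^2}{2\sigma^4}.$$
The total divergence is thus at most $CN\varepsilon^2w^{4R-2}/\sigma^4$.

Take $\varepsilon=c_1\min\{1,\sigma^2J^{2R-1}/\sqrt N\}$ with $c_1$ small. The unconditioned laws are then within total variation $1/4$, and the conditioned laws are within $1/2$. This gives the third term. The largest of the three lower bounds has the order stated in Theorem 2. ∎
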